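\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\Ex}{\mathsf E}
\newcommand{\ii}{\mathrm i}
\newcommand{\vs}{v_{\rm sdp}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact relaxation gaps and hardness for quartic minimization\\ with few violations of the $M$-matrix condition}
\author{Claude}
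\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\frac{\alpha}{2}\|x\|_4^4+x^*Bx$ over the unit sphere, where $\alpha>0$ and $B$ is irreducible and positive semidefinite. The semidefinite relaxation of this problem is known to be exact when $B$ is an $M$-matrix. We allow $k\ge1$ symmetric pairs of off-diagonal entries to be positive or non-real, and we determine the worst ratio between the optimal value and the relaxed value. It is $3(k+1)/(k+3)$ for real $B$ and real $x$, $2(k+1)/(k+3)$ for real $B$ and complex $x$, and $2k/(k+1)$ for Hermitian $B$ and complex $x$. In particular, the complex relaxation remains exact with one arbitrary pair. Whenever the ratio exceeds one, the problem is NP-hard. One positive pair makes the real problem strongly NP-hard, and two make the complex problem NP-hard to approximate within some constant factor. All the lower bounds hold for the finite difference Laplacian on a three-dimensional cube with $k$ modified bonds, provided that an arbitrary mesh-dependent potential is allowed.
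\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:P}
v_\F(\alpha,B)=\min\Big\{\frac{\alpha}{2}\sum_{i=1}^n|x_i|^4+x^*Bx\ :\ x\in\F^n,\ \|x\|=1\Big\},
\end{equation}
where $\alpha>0$, $\F$ is $\R$ or $\C$, and $B$ is Hermitian (real if $\F=\R$). Its semidefinite programming (SDP) relaxation is
\begin{equation}\label{eq:SDP}
\vs(\alpha,B)=\min\Big\{\frac{\alpha}{2}\sum_{i=1}^nX_{ii}^2+\tr(BX)\ :\ X\succeq0,\ \tr X=1\Big\}.
\end{equation}
Problem \eqref{eq:P} is the discretized ground state problem of a Bose--Einstein condensate (BEC). Without rotation, finite differences produce an irreducible symmetric $M$-matrix $B$. Rotation or a magnetic field attaches phases to the off-diagonal entries.

Huang, Yang and Yang \cite{HYY} treated the $M$-matrix case. They proved that \eqref{eq:P} has only one nonnegative stationary point and that this point is a global minimizer. They also gave a proof that $v_\R=\vs$, an observation they attribute to earlier work of Yang et al. The underlying convexity in the density is classical in the continuous setting \cite{CCM}. Recent proofs of convergence to the discrete ground state, such as \cite{LZZ}, still use the $M$-matrix property. The concluding section of \cite{HYY} asks what can be done when this property is relaxed.

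At the other extreme, Hu, Jiang, Liu and Wen \cite{HJLW} showed that \eqref{eq:P} is NP-hard for unrestricted $B$, and they gave deterministic and randomized roundings of \eqref{eq:SDP} with explicit approximation ratios. Zhang, Milzarek, Wen and Yin \cite{ZMWY} gave a semidefinite certificate of global optimality and analyzed diagonal $B$, rank-one $B$, and very small or very large $\alpha$. For general quadratic programs, exact relaxations are known under conditions on the signs of the data and the cycles of the sparsity graph \cite{KK,SL}. To our knowledge, neither the gap nor the complexity of \eqref{eq:P} was known when only a few entries violate the $M$-matrix condition and the graph is arbitrary.

We answer the question in that regime. Call a pair $\{i,j\}$ with $i\ne j$ a \emph{defect} if $b_{ij}\notin(-\infty,0]$. For irreducible $B\succeq0$ with at most $k\ge1$ defects, our results are as follows.
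\[
\begin{array}{c|c|c|c|c}
B & x & \sup\, v_\F/\vs & \text{relaxation always exact} & \text{NP-hard}\\ \hline
\text{real} & \text{real} & 3(k+1)/(k+3) & \text{for no } k\ge 1 & k\ge1\\
\text{real} & \text{complex} & 2(k+1)/(k+3) & k=1 & k\ge2\\
\text{Hermitian} & \text{complex} & 2k/(k+1) & k=1 & k\ge2
\end{array}
\]
So for the real problem the sign condition of \cite{HYY} cannot be dropped at even one pair. For the complex problem it can be dropped at one pair but not at two. The lower bounds persist for the seven-point Laplacian plus a real potential, with at most $k$ bonds modified. These potentials are rough, depend on the mesh, and may take negative values. We make no claim about a fixed smooth trap.

Several of our tools are standard. The fourth-moment constants are those of Welch-type bounds \cite{Welch}, and our rounding is a finite-rank variant of the usual Gaussian one. The real case of Lemma~\ref{lem:kernel} is a low-rank perturbation argument of the kind used for signed Laplacians \cite{BD}. Lemma~\ref{lem:penalty} is a nonlinear analogue of the projection lemma in \cite{KKR}, and routing a hard instance through a lattice goes back at least to \cite{Bar}. The hardness results are similar in spirit to the theorem of Pardalos and Vavasis \cite{PV} on quadratic programs with one negative eigenvalue.

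Section~\ref{sec:pre} fixes notation. Section~\ref{sec:gap} computes the three gaps. Section~\ref{sec:lattice} transfers arbitrary instances to the finite difference Laplacian, and Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:end} lists open questions.

\section{Preliminary}\label{sec:pre}

The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $\ii=\sqrt{-1}$, and $[n]=\{1,\dots,n\}$. We identify a Hermitian matrix $Q$ with its form $Q(x)=x^*Qx$. For a nonzero subspace $W\subset\F^n$ and $\alpha\ge0$, put
\[
v(\alpha,Q;W)=\min\{\tfrac\alpha2\|x\|_4^4+Q(x):x\in W,\ \|x\|=1\}.
\]
Note that $v(0,Q;\F^n)=\lambda_{\min}(Q)$. A matrix is irreducible if the graph of its nonzero off-diagonal entries is connected.

\begin{definition}
$\cH_k$ is the class of irreducible positive semidefinite Hermitian matrices, of any order, with at most $k$ defects. $\cS_k$ is the subclass of real matrices.
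\end{definition}

Thus $\cS_0=\cH_0$ is the class studied in \cite{HYY}. Adding a multiple of $I$ to $B$ shifts $v_\F$ and $\vs$ equally. The condition $B\succeq0$ therefore matters only for statements about ratios.

\begin{definition}
A \emph{lattice matrix} is a Hermitian matrix indexed by the sites of a cube in $\mathbb Z^3$, whose off-diagonal entries have modulus one for neighboring sites and vanish otherwise.
\end{definition}

A lattice matrix without defects is the seven-point Dirichlet matrix of $-\Delta$, with unit mesh size, plus a real diagonal potential. A defect is a bond whose entry $-1$ has been replaced by another unimodular number. In the real case this number is $+1$.

\begin{lemma}\label{lem:penalty}
Let $W\subset U$ be nonzero subspaces of $\F^n$, and let $\alpha\ge0$ and $\mu>0$. Suppose that the Hermitian form $P$ vanishes on $W$ and that $P(x)\ge\mu\dist(x,W)^2$ on $U$. Then for every Hermitian $Q$,
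\[
v(\alpha,Q;W)-2(\alpha+\|Q\|)^2/\mu\ \le\ v(\alpha,Q+P;U)\ \le\ v(\alpha,Q;W).
\]
\end{lemma}

\begin{proof}
The upper bound is clear. The function $f=\frac\alpha2\|\cdot\|_4^4+Q$ has Lipschitz constant $\Lambda=2(\alpha+\|Q\|)$ on the unit ball. If $x\in U$ is a unit vector and $d=\dist(x,W)$, then some unit vector $x'\in W$ satisfies $\|x-x'\|^2=2-2\sqrt{1-d^2}\le2d^2$. Hence
$f(x)+P(x)\ge f(x')-\sqrt2\Lambda d+\mu d^2\ge f(x')-\Lambda^2/(2\mu)$.
\end{proof}

We write $\K$ for the field of the entries of $B$ and $\F$ for the field of the variables. Let $a$ be uniformly distributed on the unit sphere of $\K^r$, and let $z\in\F^r$ be a unit vector. Then $\Ex|a^Tz|^2=1/r$, and the standard fourth-moment formulas give
\[
\Ex|a^Tz|^4=\frac{2+|z^Tz|^2}{r(r+2)}\quad(\K=\R),\qquad \Ex|a^Tz|^4=\frac{2}{r(r+1)}\quad(\K=\C).
\]
Define $\kappa=r^2\min_z\Ex|a^Tz|^4$. For $k\ge1$ we use the following three cases.
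\begin{equation}\label{eq:cases}
\begin{array}{llll}
\text{(a)} & \K=\R,\ \F=\R, & r=k+1, & \kappa=3r/(r+2);\\
\text{(b)} & \K=\R,\ \F=\C, & r=k+1, & \kappa=2r/(r+2);\\
\text{(c)} & \K=\C,\ \F=\C, & r=k, & \kappa=2r/(r+1).
\end{array}
\end{equation}
In case (b) the minimum is attained at $z=(e_1+\ii e_2)/\sqrt2$.

\section{The gap of the semidefinite relaxation}\label{sec:gap}

We begin with the smallest instance having a defect that cannot be removed by changing signs of variables.

\begin{example}
Let $\alpha=2$ and $B(x)=K|x_1+x_2-x_3|^2$, so that $B\in\cS_1$. Every real vector in $\ker B$ satisfies $\|x\|_4^4=\frac12\|x\|^4$. By Lemma~\ref{lem:penalty}, $v_\R\to1/2$ as $K\to\infty$. The complex vector $(e^{\ii\pi/3},e^{-\ii\pi/3},1)/\sqrt3$ lies in $\ker B$ and gives $v_\C=\vs=1/3$. So the real gap tends to $3/2$, while the complex relaxation is exact.
\end{example}

\subsection{Upper bounds}

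\begin{lemma}\label{lem:kernel}
If $H\in\cH_k$, then $\dim\ker H\le k+1$. If equality holds, then $H$ is real.
\end{lemma}

\begin{proof}
For each defect $e=\{i,j\}$ with $i<j$, write $h_{ij}+1=c_e\omega_e$ with $c_e>0$ and $|\omega_e|=1$. Put $g_e=\sqrt{c_e}\,(e_i-\bar\omega_ee_j)$. The matrix $M=H+\sum_eg_eg_e^*$ has the entry $-1$ at every defect and agrees with $H$ at the other off-diagonal positions. Thus $M\in\cS_0$. By the Perron--Frobenius theorem, $\ker M$ is either zero or spanned by a positive vector $p$.

The linear map $z\mapsto(g_e^*z)_e$ sends $\ker H$ to a space of dimension at most $k$, and its kernel lies in $\ker M$. This gives the bound. If equality holds, the map has a nonzero kernel, so $p$ exists and $g_e^*p=0$ for all $e$. Then $p_i=\omega_ep_j$, which forces $\omega_e=1$. Hence every $h_{ij}$ is real.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $B\in\cH_k$. If $B$ is real, then \eqref{eq:SDP} has a real optimizer of rank at most $k+1$. If $B$ is not real, then every optimizer has rank at most $k$.
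\end{lemma}

\begin{proof}
Let $X$ be optimal. If $B$ is real, then $\re X$ is also optimal, so we may take $X$ real. Put $G=B+\alpha\,\mathrm{diag}(X_{11},\dots,X_{nn})$. By first-order optimality, $X$ minimizes $Y\mapsto\tr(GY)$ over the feasible set. Therefore the range of $X$ lies in the kernel of $H=G-\lambda_{\min}(G)I$. This matrix belongs to $\cH_k$ and has the same off-diagonal entries as $B$, so Lemma~\ref{lem:kernel} applies.
\end{proof}

\begin{theorem}\label{thm:one}
If $B\in\cH_1$, then $v_\C=\vs$. If moreover $B$ is not real, the global minimizer of \eqref{eq:P} is unique up to a phase factor.
\end{theorem}

\begin{proof}
If $B$ is real, there is an optimizer $X=aa^T+bb^T$ with real $a$ and $b$. The vector $x=a+\ii b$ satisfies $|x_i|^2=X_{ii}$ and $B(x)=\tr(BX)$, so it attains $\vs$. If $B$ is not real, all optimizers of \eqref{eq:SDP} have rank one, so the relaxation is exact. The optimizer is unique, because the mean of two distinct ones would have rank two.
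\end{proof}

For rational $\alpha$ and $B\in\cH_1$, the ellipsoid method \cite{GLS} therefore computes $v_\C$ within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

\begin{lemma}\label{lem:round}
In each case of \eqref{eq:cases}, suppose that $B\succeq0$ has entries in $\K$ and that \eqref{eq:SDP} has an optimizer $X=VV^*$ with $V\in\K^{n\times r}$. Then $v_\F\le\kappa\,\vs$.
\end{lemma}

\begin{proof}
Let $z$ attain the minimum in the definition of $\kappa$. Let $U$ be Haar distributed in the orthogonal group if $\K=\R$, and in the unitary group if $\K=\C$. Set $x=\sqrt r\,VUz\in\F^n$.

For $b\in\K^r$, the random variable $\phi_b=r|b^TUz|^2$ satisfies $\Ex\phi_b=\|b\|^2$ and $\Ex\phi_b^2=\kappa\|b\|^4$. By the Cauchy--Schwarz inequality, $\Ex\phi_b\phi_c\le\kappa\|b\|^2\|c\|^2$. Now $|x_i|^2=\phi_b$, where $b^T$ is the $i$th row of $V$, and $B(x)$ is the sum of $\phi_c$ over the rows $c^T$ of $B^{1/2}V$. Hence
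\[
\Ex\big[\tfrac\alpha2\|x\|_4^4+\|x\|^2B(x)\big]\le\kappa\Big(\tfrac\alpha2\sum_iX_{ii}^2+\tr X\cdot\tr(BX)\Big)=\kappa\,\vs .
\]
By homogeneity, the expression in square brackets is at least $v_\F\|x\|^4$. Finally, $v_\F>0$ and $\Ex\|x\|^4\ge(\Ex\|x\|^2)^2=1$.
\end{proof}

\subsection{Lower bounds}

The next lemma shows that the dimensions in Lemma~\ref{lem:kernel} are essentially the only restriction on the kernel. Any subspace of the permitted dimension occurs, up to phases and a few coordinates of negligible size.

\begin{lemma}\label{lem:realize}
Let $k\ge1$, let $(\K,r)$ be as in \eqref{eq:cases}, and let $A\in\K^{N\times r}$ have no zero row. After the rows of $A$ are multiplied by suitable unimodular elements of $\K$, there is a matrix $L'$ with the following property. For every $\eta>0$, the range of $Y_\eta=\binom{\eta L'}{A}$ is the kernel of a matrix $P_\eta\in\cH_k$ with entries in $\K$.
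\end{lemma}

\begin{proof}
\textbf{1.} We construct a matrix $P_0\succeq0$ over $\K$, of some order $m$, with two properties.
\begin{itemize}
\item Outside $k$ prescribed pairs, all off-diagonal entries of $P_0$ are real and strictly negative.
\item $\ker P_0$ is the range of a matrix $L\in\K^{m\times r}$ whose rows span $\K^r$ \emph{over $\R$}.
\end{itemize}
We use variables $s_j,t_j$ for $j\in[k]$. The prescribed pairs are $\{s_j,t_j\}$. Write $\sigma=s+t$ and $\tau=s-t$.

If $\K=\R$, add one more variable $\sigma_0$ and let $P_0=\sum_{0\le j<l\le k}|\sigma_j-\sigma_l|^2$. The off-diagonal entries outside the prescribed pairs equal $-1$. The kernel has dimension $(2k+1)-k=r$, and any basis gives a suitable $L$.

If $\K=\C$, let $J$ be the all-ones matrix of order $k$ and $S=(k+1)I-J$. Then $S\succ0$ and $S^{-1}=(I+J)/(k+1)$. Put
\[
P_0=(S\sigma-\ii\tau)^*S^{-1}(S\sigma-\ii\tau)=\sigma^*S\sigma+\tau^*S^{-1}\tau-\ii\sigma^*\tau+\ii\tau^*\sigma .
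\]
The last two terms couple $s_j$ only with $t_j$. So the off-diagonal entries outside the prescribed pairs are $-1\pm1/(k+1)<0$. The kernel is parametrized by $\sigma=z$ and $\tau=-\ii Sz$ with $z\in\C^k$. The real span of the rows of the corresponding $L$ contains the rows of $I$ and of $\ii S$, so it is all of $\C^k$.

\textbf{2.} The set $\mathcal C=\{c^TL:c\in\R^m,\ c>0\}$ is an open cone of row vectors, since $c\mapsto c^TL$ is real-linear and onto. Fix $\ell\in\mathcal C$. Choose $z_0\in\K^r$ such that $Az_0$ has no zero entry, and multiply the rows $a_i^T$ of $A$ by unimodular scalars so that $Az_0>0$.

For small $\delta>0$, the matrix $R=z_0\ell+\delta I$ is invertible, and every row $a_i^TR=(a_i^Tz_0)\ell+\delta a_i^T$ lies in $\mathcal C$. Hence $AR=CL$ for some real matrix $C$ with positive entries.

\textbf{3.} On vectors $(p,x)\in\K^m\times\K^N$, consider the form $\Lambda P_0(p)+\|x-Cp\|^2$. Its entries between $x$ and $p$ are negative, and its $x$-block is diagonal. For large $\Lambda$, the off-diagonal entries of its $p$-block are negative outside the prescribed pairs. So its matrix lies in $\cH_k$. Its kernel consists of the vectors $(Lz,ARz)$. To finish, substitute $p/\eta$ for $p$ and take $L'=LR^{-1}$.
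\end{proof}

\begin{theorem}\label{thm:gap}
For every $k\ge1$, with suprema taken also over $\alpha>0$,
\[
\sup_{B\in\cS_k}\frac{v_\R}{\vs}=\frac{3(k+1)}{k+3},\qquad
\sup_{B\in\cS_k}\frac{v_\C}{\vs}=\frac{2(k+1)}{k+3},\qquad
\sup_{B\in\cH_k}\frac{v_\C}{\vs}=\frac{2k}{k+1}.
\]
\end{theorem}

\begin{proof}
The three numbers are the values of $\kappa$ in \eqref{eq:cases}. The upper bounds follow from Lemmas~\ref{lem:rank} and~\ref{lem:round}, after padding $V$ with zero columns if necessary. In the third identity, a real $B$ is covered by case (b), because $2(k+1)/(k+3)\le2k/(k+1)$.

For the lower bounds we use the existence of spherical $4$-designs \cite{SZ}. That is, on the unit sphere of $\R^d$ with $d\ge2$, there is a finite set over which every polynomial of degree at most four has the same average as over the sphere. Let $a_1,\dots,a_N$ be such a set in $\K^r$, viewed as a real space, and let $A$ have rows $a_i^T$. For a unit vector $z\in\F^r$ we have $\|Az\|^2=N/r$ and $\|Az\|_4^4\ge N\kappa/r^2$. These relations are unaffected by unimodular row factors.

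Take $P_\eta$ and $Y_\eta$ from Lemma~\ref{lem:realize}, and let $\alpha=2$ and $B=KP_\eta$. By Lemma~\ref{lem:penalty},
\[
\lim_{\eta\to0}\lim_{K\to\infty}v_\F(2,KP_\eta)=\lim_{\eta\to0}\min_{\|z\|=1}\frac{\|Y_\eta z\|_4^4}{\|Y_\eta z\|^4}=\min_{\|z\|=1}\frac{\|Az\|_4^4}{\|Az\|^4}\ge\frac\kappa N .
\]
On the other hand, $X=Y_\eta Y_\eta^*/\tr(Y_\eta Y_\eta^*)$ is feasible for \eqref{eq:SDP} and satisfies $BX=0$. As $\eta\to0$, its last $N$ diagonal entries tend to $1/N$ and the others tend to $0$. Thus $\vs(2,KP_\eta)\le1/N+o(1)$ uniformly in $K$. The ratio therefore comes arbitrarily close to $\kappa$.
\end{proof}

\section{Reduction to the finite difference Laplacian}\label{sec:lattice}

We now show that a lattice matrix can imitate any matrix without using more defects. We say that rational data are \emph{bounded by $T$} if their absolute values and some common denominator are at most $T$.

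\begin{lemma}\label{lem:lattice}
Let $\alpha,\varepsilon>0$, and let $B$ be Hermitian of order $n$ with at most $k$ defects. There are $K>0$ and a lattice matrix $B'$ of order $N=(2n+2)^3$ with at most $k$ defects, real if $B$ is real, such that
\[
|v_\F(\alpha,KB')-v_\F(\alpha,B)|\le\varepsilon,\quad
\lambda_{\min}(KB')\ge\lambda_{\min}(B)-\varepsilon,\quad
\vs(\alpha,KB')\le\vs(\alpha,B)+\varepsilon .
\]
If $\alpha,\varepsilon,B$ are rational and bounded by $T$, then $K$ and the entries of $B'$ are ratios of integers of size polynomial in $n$ and $T$, and they can be computed in polynomial time.
\end{lemma}

\begin{proof}
\textbf{1. Layout.} We work in the cube $\{0,\dots,2n+1\}^3$. For $i\in[n]$, the $i$th \emph{tree} consists of the sites
\[
(a,2i,0)\ \ (2\le a\le2n),\qquad(2i,2i,1),\qquad(2i,b,2)\ \ (2\le b\le2n).
\]
Its root is $o_i=(2i,2i,2)$. The $i$th \emph{terminal} is $(2i,2i,3)$, which is adjacent to $o_i$. For $i<j$ with $b_{ij}\ne0$, the \emph{connector} $(2j,2i,1)$ is adjacent to $(2j,2i,0)$ in tree $i$ and to $(2j,2i,2)$ in tree $j$.

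Distinct trees are not adjacent. The sites used in layers $1$ and $3$ have even first and second coordinates. So the only bonds between used sites are the tree edges, the terminal--root bonds, and the two bonds of each connector.

Denote the variables on terminals, trees and connectors by $x_i$, $y_a$ and $w_{ij}$. Let $y'_{ij}$ and $y''_{ij}$ be the neighbors of $w_{ij}$ in trees $i$ and $j$.

\textbf{2. The form on the used sites.} Put $\beta=1+\sum_{i,j}|b_{ij}|$. Choose $\eta$, the reciprocal of an integer, so that $\theta=N\eta^2$ satisfies $\theta\le1$ and $2\theta(\alpha+\beta)\le\varepsilon/3$. For an integer $K\ge2\beta/\eta^2$, define
\[
\omega_{ij}=-b_{ij}/|b_{ij}|,\qquad \ell_{ij}=y'_{ij}+\omega_{ij}y''_{ij},\qquad D_{ij}=K\eta^2/|b_{ij}|\ge2,
\]
and
\begin{align*}
P&=\eta^{-1}\sum_i|y_{o_i}-\eta x_i|^2+\sum_{\text{tree edges }ab}|y_a-y_b|^2+\sum_{\text{connectors}}D_{ij}\,|w_{ij}-\ell_{ij}/D_{ij}|^2,\\
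Q&=-\eta^{-2}\sum_{\text{connectors}}|b_{ij}|\,|\ell_{ij}|^2+\sum_i\Big(b_{ii}+\sum_{j\ne i}|b_{ij}|\Big)|x_i|^2 .
\end{align*}
The terms $|\ell_{ij}|^2$ cancel in $KP+Q$. Its off-diagonal entries are therefore $-K$ on all bonds between used sites, except for $-K\omega_{ij}$ on the bond from $w_{ij}$ to $y''_{ij}$. That bond is a defect exactly when $\{i,j\}$ is a defect of $B$. All other off-diagonal entries vanish.

\textbf{3. Elimination.} The space $W=\ker P$ is given by $y_a=\eta x_i$ on tree $i$ and $w_{ij}=\eta(x_i+\omega_{ij}x_j)/D_{ij}$. Write its elements as $(x,Zx)$. Each entry of $Zx$ has modulus at most $\eta\|x\|$, so $\|Z\|^2\le\theta$. Expanding $|x_i+\omega_{ij}x_j|^2$ gives $Q(x,Zx)=B(x)$.

If $(x,Zx)$ is a unit vector, then $\|x\|^2\in[1-\theta,1]$ and $\|Zx\|_4^4\le\theta^2$. Comparing with $x/\|x\|$, we obtain
\[
|v(\alpha,Q;W)-v_\F(\alpha,B)|\le2\theta(\alpha+\beta)\le\varepsilon/3 .
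\]

For an arbitrary vector on the used sites, the Cauchy--Schwarz inequality along a path gives $|y_a-\eta x_i|\le\sqrt{NP}$ on tree $i$. It follows that $|w_{ij}-\eta(x_i+\omega_{ij}x_j)/D_{ij}|\le2\sqrt{NP}$. Hence $\dist(\cdot,W)^2\le4N^2P$. Also $\|Q\|\le2\beta/\eta^2$, independently of $K$. By Lemma~\ref{lem:penalty}, if $K\ge24N^2(\alpha+2\beta/\eta^2)^2/\varepsilon$, then the optimal value for $KP+Q$ on the used sites is within $\varepsilon/3$ of $v(\alpha,Q;W)$.

\textbf{4. The unused sites.} Put the entry $-K$ on every remaining bond of the cube, and a large integer $K'$ on the diagonal at every unused site. Call the resulting matrix $KB'$. Apply Lemma~\ref{lem:penalty} to the subspace of vectors vanishing on the unused sites. For $K'$ large enough, this step changes the optimal value by at most $\varepsilon/3$. The first inequality follows. The same estimates hold with $0$ in place of $\alpha$, which gives the second.

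For the third, let $Yx$ be the vector $(x,Zx)$ extended by zero, so that $Y^*(KB')Y=B$. If $X$ is optimal for $B$, then $YXY^*/\tr(YXY^*)$ is feasible for $KB'$. Its value is at most $\vs(\alpha,B)+\alpha\theta^2/2+\theta\beta$.

Finally, $1/\eta$, $K$ and $K'$ can be chosen polynomially bounded in $n$, $\alpha$, $\beta$ and $1/\varepsilon$. This gives the last assertion.
\end{proof}

\begin{corollary}
The three suprema in Theorem~\ref{thm:gap} are unchanged when $B$ is restricted to lattice matrices.
\end{corollary}

\begin{proof}
If $B\succeq0$, then $B'+(\varepsilon/K)I$ is a positive semidefinite lattice matrix. With the coefficient $\alpha/K$, its ratio is at least $v_\F(\alpha,B)/(\vs(\alpha,B)+2\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\section{Hardness of finding the global optimum}\label{sec:hard}

Both reductions are first carried out on a subspace. The following lemma removes the subspace at the cost of $k$ defects.

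\begin{lemma}\label{lem:pins}
Write $x=(s,t,u,y)$ with $s,t\in\F^k$, and let
\[
W=\{x:\ t=-s,\ y=Cu+Ds\},
\]
where $C$ and $D$ are real, $C\ge0$ entrywise, and each row of $C$ has at most one nonzero entry. Let $Q$ be real symmetric. Suppose that its nonzero off-diagonal entries involve only $s$ and $u$, and that those within $u$ are negative. Then for $\alpha,\varepsilon>0$ there is a real symmetric $B$ with at most $k$ defects such that
\[
|v_\F(\alpha,B)-v(\alpha,Q;W)|\le\varepsilon,\qquad\lambda_{\min}(B)\ge\lambda_{\min}(Q)-\varepsilon .
\]
If the data are rational and bounded by $T$, then $B$ is bounded by a polynomial in $T$ and the dimension, and it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $U=\{x:t=-s\}$ and $Q_1=Q+K_1\|y-Cu-Ds\|^2$. Since $C^TC$ is diagonal, every positive off-diagonal entry of $Q_1$ involves some $s_j$. No off-diagonal entry involves $t$.

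Replace each corresponding term $2b\re(\bar s_j\zeta)$, where $b>0$ and $\zeta$ is another variable, by $-2b\re(\bar t_j\zeta)$. The new form $Q_2$ has no defect and agrees with $Q_1$ on $U$. Put $B=Q_2+K_2\|s+t\|^2$. Its only possible defects are the pairs $\{s_j,t_j\}$.

Apply Lemma~\ref{lem:penalty} first to $W\subset U$ and then to $U\subset\F^n$, both for the given $\alpha$ and for $0$. Polynomially bounded integers $K_1$ and $K_2$ make each error at most $\varepsilon/2$.
\end{proof}

It is convenient to work on a sphere $\|x\|^2=m$. Substituting $x=\sqrt m\,\hat x$ shows that
\begin{equation}\label{eq:scale}
\min\{\|x\|_4^4+Q(x):x\in W,\ \|x\|^2=m\}=m^2\,v(2,Q/m;W).
\end{equation}

\subsection{One defect in the real problem}

We build gadgets with two states of equal energy and different mass. The spherical constraint then forces the two states to be used equally often.

\begin{theorem}\label{thm:real}
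Given $\alpha>0$, a lattice matrix $B\in\cS_1$ and $\varepsilon>0$, it is NP-hard to estimate $v_\R(\alpha,B)$ within $\varepsilon$. This holds even if all numerators and denominators are written in unary.
\end{theorem}

\begin{proof}
Let $G=([q],E)$ be a simple graph with $q$ even. Let $w$ be the least number of edges joining the two parts of a partition of $[q]$ into equal halves. Computing $w$ is NP-hard \cite{GJS}. Clearly $w\le q^2/4$.

\textbf{1. The instance.} Put $M=20q$ and $m=2M^2+70q$. Let $W$ consist of the real vectors
\[
s=Mh,\qquad t=-Mh,\qquad u_i=\tau_i+8h,\qquad y_i=2\tau_i-h\qquad(i\in[q]),
\]
with parameters $h$ and $\tau_i$. Equivalently, $t=-s$ and $y_i=2u_i-17s/M$. With $g=h\sum_i\tau_i$, expansion gives
\begin{align*}
\|x\|^2&=(2M^2+65q)h^2+5\sum_i\tau_i^2+12g,\\
\|x\|_4^4&=(2M^4+4097q)h^4+17\sum_i\tau_i^4+408h^2\sum_i\tau_i^2+2040h^2g .
\end{align*}
The terms $\tau_i^3h$ cancel. Let $d_0=h^2-1$ and $d_i=\tau_i^2-1$. With $\delta=1/m$ and $\rho=(\delta/q)^2$, define
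\begin{align*}
F_0&=(2M^4+4097q)d_0^2+17\sum_{i\in[q]}d_i^2+408d_0\sum_{i\in[q]}d_i+2040d_0g,\\
F&=F_0+\rho\sum_{ij\in E}(\tau_i-\tau_j)^2 .
\end{align*}
The difference $F_0-\|x\|_4^4$ is a linear combination of $1$, $h^2$, $h\tau_i$ and $\tau_i^2$. Hence it is a linear combination of $1$, $s^2$, $su_i$ and $u_i^2$. Moreover $\tau_i-\tau_j=u_i-u_j$. So on $W$ we have $F=\|x\|_4^4+Q(x)+\text{const}$, where $Q$ and $W$ satisfy the hypotheses of Lemma~\ref{lem:pins} with $k=1$. All data are bounded by a polynomial in $q$.

\textbf{2. The constraint.} The equation $\|x\|^2=m$ reads
\begin{equation}\label{eq:mass}
(2M^2+65q)d_0+5\sum_{i\in[q]}d_i+12g=0 .
\end{equation}
Use it to eliminate $g$ from $F_0$. Since $442|d_0d_i|\le16d_i^2+3053d_0^2$, we obtain
\begin{align*}
F_0&=(2M^4-340M^2-6953q)d_0^2+17\sum_{i\in[q]}d_i^2-442d_0\sum_{i\in[q]}d_i\\
&\ge(2M^4-340M^2-10006q)d_0^2+\sum_{i\in[q]}d_i^2\ \ge\ \sum_{i=0}^qd_i^2 .
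\end{align*}

\textbf{3. The optimal value.} Let $F^*$ be the minimum of $F$ on $W\cap\{\|x\|^2=m\}$. Take $h=1$, and let $\tau\in\{\pm1\}^q$ describe an optimal bisection. This point satisfies \eqref{eq:mass} and has $F_0=0$. Hence $F^*\le4\rho w\le\delta^2$.

At a minimizer we therefore have $|d_i|\le\delta$ for $0\le i\le q$. Then \eqref{eq:mass} gives $|g|\le m\delta/12=1/12$. As $|h|\ge1/2$, we get $|\sum_i\tau_i|\le1/6$. Let $\sigma_i$ be the sign of $\tau_i$. Then $|\tau_i-\sigma_i|\le\delta$, and so $|\sum_i\sigma_i|\le1/6+q\delta<1$. Thus $\sigma$ is a bisection. Each edge that it cuts contributes at least $4\rho(1-\delta)^2$ to $F$. Since $2\delta w<1/4$, it follows that
\[
w-\tfrac14\le F^*/(4\rho)\le w .
\]

So an estimate of $F^*$ with error less than $\rho$ determines $w$. Now apply \eqref{eq:scale}, Lemma~\ref{lem:pins} and Lemma~\ref{lem:lattice}, the last two with tolerance $\rho/(4m^2)$. Divide the objective by $K$, and add a polynomially bounded multiple of $I$ to make the lattice matrix positive semidefinite. An estimate of the resulting optimal value within $\rho/(4m^2K)$ determines $w$. All numerators and denominators are polynomial in $q$.
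\end{proof}

By Theorem~\ref{thm:one}, these same instances can be solved in polynomial time if $x$ is allowed to be complex.

\subsection{Two defects in the complex problem}

Two defects let us fix two perpendicular reference directions in $\C$. We then confine each variable to a line whose direction we choose. A negative entry of $B$ coupling two variables on lines with an obtuse angle between their directions favors opposite signs. This encodes a maximum cut problem.

\begin{theorem}\label{thm:complex}
There is a constant $\gamma>0$ such that, given $\alpha>0$ and a lattice matrix $B\in\cS_2$, it is NP-hard to approximate $v_\C(\alpha,B)$ within the factor $1+\gamma$. This holds even if all numerators and denominators are written in unary.
\end{theorem}

\begin{proof}
There is a constant $c_0>0$ for which it is NP-hard to estimate, within $c_0q$, the maximum cut of a graph with $q$ vertices and maximum degree three \cite{BK}. Replace each edge by a path of length three. This raises the maximum cut by exactly twice the number of edges and multiplies the number of vertices by at most four. It also supplies a proper $3$-coloring. After decreasing $c_0$, we may therefore assume that the input graph $G=([q],E)$ comes with a proper $3$-coloring. Let
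\[
\mu=\min_{\sigma\in\{\pm1\}^q}\sum_{jl\in E}\sigma_j\sigma_l=|E|-2\,\mathrm{maxcut}(G)\le0 .
\]

\textbf{1. The instance.} Write $\langle a,b\rangle=\re(\bar ab)$ for $a,b\in\C$. According to its color, assign to vertex $j$ the unit number $c_j\in\{1,(-3+4\ii)/5,(-3-4\ii)/5\}$, and put $\nu_j=\ii c_j$. On every edge, $\langle c_j,c_l\rangle$ is $-3/5$ or $-7/25$. Hence the form
\[
R(u)=\sum_{jl\in E}\frac{\langle u_j,u_l\rangle}{\langle c_j,c_l\rangle}
\]
has a real matrix with nonpositive entries, and $\|R\|\le6$. At $u_j=\sigma_jc_j$ its value is $\sum_{jl\in E}\sigma_j\sigma_l$.

Let $W$ have free variables $s_1,s_2,u_1,\dots,u_q\in\C$, and let $t=-s$. The block $y$ consists of
\[
y_j=u_j+(\re\nu_j)s_1+(\im\nu_j)s_2\qquad(j\in[q]),
\]
together with $q$ copies of each of $s_1$, $s_2$ and $s_1+s_2$. For a coordinate $a$, set $r_a=2$ if it is one of $y_1,\dots,y_q$ or a copy of $s_1+s_2$. Set $r_a=1$ otherwise. Put $m=\sum_ar_a=7q+4$. For a constant $\rho\in(0,1/6]$ to be chosen below, define
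\[
F_0=\sum_a(|x_a|^2-r_a)^2,\qquad F=F_0+\rho R(u).
\]
Let $F^*$ be the minimum of $F$ on $W\cap\{\|x\|^2=m\}$.

\textbf{2. The optimal value.} For every sign vector $\sigma$, the point with $s=(1,\ii)$ and $u_j=\sigma_jc_j$ is feasible and has $F_0=0$. So $F^*\le\rho\mu\le0$.

At a minimizer we thus have $F_0\le6\rho m=O(\rho q)$. Here and below the implied constants are absolute. Because of the $q$ copies, each of $|s_1|^2-1$, $|s_2|^2-1$ and $|s_1+s_2|^2-2$ is $O(\sqrt\rho)$. Hence $\langle s_1,s_2\rangle=O(\sqrt\rho)$. Both $W$ and $F$ are invariant under a global phase and under conjugation. We may therefore assume that $s_1=1+O(\sqrt\rho)$ and $s_2=\ii+O(\sqrt\rho)$.

Put $\epsilon_j=\big||u_j|^2-1\big|+\big||y_j|^2-2\big|+\sqrt\rho$, so that $\sum_j\epsilon_j^2=O(\rho q)$. Let $\hat u_j$ be a nearest point to $u_j$ on the unit circle. Then $|u_j-\hat u_j|\le\epsilon_j$, and
\[
|\hat u_j+\nu_j|=|y_j|+O(\epsilon_j)=\sqrt2+O(\epsilon_j).
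\]
The left side is at most $2$, so squaring gives $\langle\hat u_j,\nu_j\rangle=O(\epsilon_j)$. For a suitable sign $\sigma_j$,
\[
|\hat u_j-\sigma_jc_j|^2=2-2|\langle\hat u_j,c_j\rangle|\le2\langle\hat u_j,\nu_j\rangle^2=O(\epsilon_j^2).
\]
Thus $u$ is within $O(\sqrt{\rho q})$ of the vector $(\sigma_jc_j)_j$, and both vectors have norm $O(\sqrt q)$. Since $\|R\|\le6$, we get $R(u)\ge\mu-C\sqrt\rho\,q$ for an absolute constant $C$. Fix a rational $\rho$ with $C\sqrt\rho\le c_0$. As $F_0\ge0$, we conclude that
\begin{equation}\label{eq:cut}
\mu-c_0q\le F^*/\rho\le\mu .
\end{equation}

\textbf{3. Normalization.} Let $Q(x)=\sum_a(6-2r_a)|x_a|^2+\rho R(u)$. Then $Q\succeq I$, and $Q$ and $W$ satisfy the hypotheses of Lemma~\ref{lem:pins} with $k=2$. By \eqref{eq:scale},
\[
m^2v(2,Q/m;W)=F^*+6m-\sum_ar_a^2\le6m .
\]
Apply Lemmas~\ref{lem:pins} and~\ref{lem:lattice} to $Q/m$, each with tolerance $1/m^2$. We obtain $K$ and a real lattice matrix $B'$ with at most two defects, with polynomially bounded numerators and denominators. Since $\lambda_{\min}(KB')\ge1/m-2/m^2>0$, we have $B'\in\cS_2$. Moreover $m^2Kv_\C(2/K,B')$ is within $2$ of $m^2v(2,Q/m;W)$.

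An approximation of $v_\C(2/K,B')$ within the factor $1+\gamma$ therefore gives $F^*$ within $\gamma(6m+2)+2$. For a sufficiently small constant $\gamma$ and all large $q$, this error is at most $\rho c_0q$. By \eqref{eq:cut} we then know $\mu$ within $2c_0q$, and hence the maximum cut within $c_0q$.
\end{proof}

The classes $\cS_k\subset\cH_k$ grow with $k$. So Theorems~\ref{thm:one}, \ref{thm:real} and~\ref{thm:complex} give the last two columns of the table in the introduction.

\section{Concluding Remarks}\label{sec:end}

We have determined how the relaxation of \eqref{eq:P} deteriorates with the number of entries that violate the $M$-matrix condition. The complex problem tolerates exactly one defect, and the real problem tolerates none. In each case NP-hardness begins at the first $k$ for which the relaxation can fail. Conjugation by a diagonal unitary matrix, real in the real case, leaves \eqref{eq:P} and \eqref{eq:SDP} unchanged. Defects may therefore be counted after the most favorable such conjugation.

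Three questions remain open here. First, we have not shown that the constants of Theorem~\ref{thm:gap} are the best achievable by polynomial-time algorithms. For the real problem with one defect, we have not even excluded an approximation scheme. Second, our embedding uses the third dimension to cross wires, so it does not cover the five-point Laplacian. Third, our potentials vary on the scale of the mesh, and it would be interesting to know whether better ratios hold for a fixed smooth trap.

\end{document}
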